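# A Field-Uniform Bound on the Number of Deep Wells in the High-Temperature SK Model

Claude

*Autonomous unpublished manuscript*

## Abstract

An external field chosen after the disorder can split the Sherrington–Kirkpatrick model into two wells at an inverse temperature below one. We ask how many wells such a field can create. For every $\beta\le1$ and $\delta>0$, we prove that the number of eigenvalues of the heat-bath generator below $e^{-\delta n}$ is bounded by a constant $K(\beta,\delta)$. The bound holds with probability tending to one, simultaneously for all fields. For $\beta<1$ and any fixed accuracy, we also show that every law with small enough Fisher information per spin is close in Wasserstein distance to a mixture of boundedly many phases. This second statement fails for every $\beta>1$.

The proof replaces uniqueness of the TAP solution by compactness. A many-replica first-moment bound covers the approximate solutions of residual $\rho$ by boundedly many balls of radius $O(\rho)$, at every field. Because the radius is linear in $\rho$, these covers can be propagated along stochastic localization.

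## 1 Model and main theorems

Let $W$ be an $n\times n$ GOE matrix, with variance $1/n$ off the diagonal and $2/n$ on it. Put $J=\beta W$ and
$$\mu_h(x)\propto\exp\{\tfrac12x^\top Jx+h^\top x\},\qquad x\in\{\pm1\}^n,\quad h\in\mathbb R^n.$$
We write $\langle u,v\rangle=u^\top v/n$ and $\|u\|^2=\langle u,u\rangle$. Lipschitz functions on the cube, and the $L^1$ Wasserstein distance $\mathcal W$, refer to the Hamming distance divided by $n$.

The heat-bath dynamics resamples each spin at rate one. Its Dirichlet form is a sum over the edges of the cube:
$$\mathcal E_h(f)=\sum_{x\sim x'}\frac{\mu_h(x)\mu_h(x')}{\mu_h(x)+\mu_h(x')}\,(f(x)-f(x'))^2.\tag{1}$$
Let $0=\lambda_1(h)<\lambda_2(h)\le\cdots$ be its eigenvalues in $L^2(\mu_h)$.

The construction in [1] shows that at $\beta=19/20$, with probability tending to one, some field has $\lambda_2(h)\le e^{-cn}$. A field has $n$ free coordinates, so one might expect that a more elaborate choice could create a number of equally deep wells that grows with $n$. This is impossible up to and including the critical point.

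**Theorem 1.1 (Boundedly many slow modes).** *Let $0<\beta\le1$ and $\delta>0$. There is $K=K(\beta,\delta)<\infty$ such that*
$$\mathbb P_W\big(\forall h\in\mathbb R^n:\ \lambda_K(h)\ge e^{-\delta n}\big)\longrightarrow1.$$

The second theorem concerns all nearly stationary laws. Define the Fisher information per spin by
$$I_h(\nu)=n^{-1}\mathcal E_h\big(\sqrt{\nu/\mu_h}\big).$$

**Theorem 1.2 (Boundedly many phases).** *Let $0<\beta<1$ and $\varepsilon>0$. There are $K<\infty$ and $\eta>0$, depending only on $\beta$ and $\varepsilon$, such that the following holds with probability tending to one. For every $h\in\mathbb R^n$ there are laws $\pi_1,\dots,\pi_k$, with $k\le K$ and $I_h(\pi_j)\le\varepsilon$, whose convex hull $\Pi_h$ has these properties.*

*(a) Every law $\nu$ with $I_h(\nu)\le\eta$ satisfies $\mathcal W(\nu,\Pi_h)\le\varepsilon$.*

*(b) Every $1$-Lipschitz function has variance at most $\varepsilon$ under each $\pi_j$.*

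*(c) If $\nu_t$ is the law of the dynamics from any initial state, then $\{t\ge0:\mathcal W(\nu_t,\Pi_h)>\varepsilon\}$ has Lebesgue measure at most $(1+\|h\|)/\eta$.*

**Proposition 1.3 (Sharpness).** *Let $\beta>1$. There is $\varepsilon>0$ such that, for all fixed $K$ and $\eta>0$, with probability bounded away from zero as $n\to\infty$, no $K$ laws have property (a) at $h=0$.*

**Overview.** A large family of separated TAP solutions contains $k$ members that are nearly orthogonal around a common centre. For $\beta<1$, each member costs a factor $e^{-cn}$ in a first-moment estimate. The centre absorbs the field, and there are only $e^{O(n\log k)}$ choices for it. Large families are therefore excluded at all fields at once.

To pass to the dynamics, we run stochastic localization from many nearly stationary laws with one Brownian motion. Each drift stays near the convex hull of the approximate TAP solutions at the current field. Hence only boundedly many trajectories are macroscopically different.

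**Remark 1.4 (Earlier work).** Rapid mixing for all fields is known for $\beta<1/4$ [2], up to about $0.295$ [3], and for $\beta<1/2$ [4]; see [5] for a mixing bound slightly beyond $1/2$. At zero field, [6] proves a constant spectral gap for all $\beta<1$. By [1], that gap cannot be uniform in $h$. The higher-order gaps for Ising models in [7] require all but a few eigenvalues of $J$ to lie in an interval of length less than one, which here means $\beta<1/4$. Nearly stationary laws were studied as a framework for slow chains in [8].

**Remark 1.5 (Borrowed ideas).** Three tools come from [6]: uniform estimates for words in $J$ and diagonal matrices, the Onsager recursion started from a spin sample, and the exclusion of approximate TAP solutions by a local-volume and determinant estimate. We prove the versions we need. The argument in [6] relies on a unique stable solution along the localization path, and Propositions 3.2 and 5.1 replace that input. The first-moment exponent is of Bray–Moore type [9]. Using many orthogonal replicas to pay for a union bound is an idea of Subag; see [10].

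The proof has four parts:

(i) matrix estimates that are uniform over diagonal coefficients;

(ii) a covering theorem for approximate TAP solutions;

(iii) a link from nearly stationary laws to those solutions;

(iv) a bound on the number of separated nearly stationary laws, from which both theorems follow.

## 2 Uniform estimates for words in the disorder

In Sections 2–5, $0<\beta<1$. We work on events of probability tending to one on which $\|W\|_{\rm op}\le3$ and $\max_i|W_{ii}|=o(1)$. Products and functions of vectors are coordinatewise, $[a]$ is the diagonal matrix with diagonal $a$, and $|a|$ is the Euclidean norm. Put $\operatorname{tr}=n^{-1}\operatorname{Tr}$ and $\|M\|_2^2=\operatorname{tr}M^\top M$. A matrix is *flat* if $\sum_{i,j}M_{ij}^4=o(n)$.

A *word of degree $p$* is a product $[a_0]J[a_1]\cdots J[a_p]$ in which the entries of the $a_l$ are bounded. A *polynomial* is a sum of boundedly many words.

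We evaluate words on the Fock space $\bigoplus_{k\ge0}(\mathbb R^n)^{\otimes(k+1)}$, where each factor carries $\langle\cdot,\cdot\rangle$. Call $k$ the level. Let $[a]$ multiply the first factor, and let $J$ act as the self-adjoint operator
$$v_0\otimes\cdots\otimes v_k\longmapsto\beta\,\mathbf 1\otimes v_0\otimes\cdots\otimes v_k+\beta\langle\mathbf 1,v_0\rangle\,v_1\otimes\cdots\otimes v_k.$$
The second term is absent when $k=0$. Let $\widehat P$ be the image under $P$ of the level-zero vector $\mathbf 1$, and let $P^\circ$ be the level-zero component of $\widehat P$. If $P$ has degree at most $p$, then $\widehat P$ vanishes above level $p$.

**Lemma 2.1 (Uniform word calculus).** *Fix bounds on the degree, the coefficients and the number of terms. With probability tending to one, uniformly over such polynomials, $P-[P^\circ]$ is flat and*
$$\operatorname{tr}(P^\top Q)=\langle\widehat P,\widehat Q\rangle+o(1).$$

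*Proof.* Fix a word with deterministic coefficients. Conjugation by diagonal sign matrices gives $\mathbb EP_{ij}=0$ for $i\ne j$. In Wick's formula for $\mathbb EP_{ii}$, the leading terms are the noncrossing pairings, evaluated by the rule $J[a]J\mapsto\beta^2\langle\mathbf 1,a\rangle$. They sum to $P_i^\circ$, and the remaining terms are $O(1/n)$.

Replace $W$ by its Frobenius projection onto $\{\|W\|_{\rm op}\le3\}$. This changes expectations by $O(e^{-cn})$ and makes $P$ an $O(1)$-Lipschitz function of $W$ in Frobenius norm. Gaussian concentration shows that each entry of $P-[P^\circ]$ has fourth moment $O(n^{-2})$.

The entrywise $\ell^4$ norm of this matrix therefore has mean $O(1)$. It is also Lipschitz, so it exceeds $n^{1/8}$ with probability at most $e^{-cn^{5/4}}$. A grid of mesh $n^{-2}$ for the coefficients has $e^{O(n\log n)}$ points, and a union bound proves uniform flatness. For the trace formula, apply this to $P^\top Q$ and average the diagonal. $\square$

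**Lemma 2.2 (Regularized determinant).** *There is $C=C(\beta)$ such that, for each fixed $\kappa\in(0,1)$, the following holds with probability tending to one. For every diagonal $0\preceq D\preceq I$, with $b=\beta^2\operatorname{tr}D$ and $A=I-JD+bD$,*
$$\frac1{2n}\log\det(A^\top A+\kappa^2)\le\frac{b^2}{2\beta^2}+C\kappa.$$

*Proof.* For $t\in[0,1]$ let $A_t=I-tJD+t^2bD$. Define
$$V_0=I,\qquad V_1=JD,\qquad V_{l+1}=JDV_l-bDV_{l-1}.$$
Identifying $D$ with its diagonal, induction gives $\widehat V_l=\beta^l\,\mathbf 1\otimes D^{\otimes l}$. Thus $\|V_l\|_2\le\beta^l+o(1)$. For $R=\sum_{l\le L}t^lV_l$,
$$E:=I-A_tR=t^{L+1}V_{L+1}-t^{L+2}bDV_L.$$
A large fixed $L$ gives $\|E\|_2\le\kappa^2$ and $\|R\|_2\le C$.

Put $Q=\kappa^2(A_t^\top A_t+\kappa^2)^{-1}$ and $M=(A_t^\top A_t+\kappa^2)^{-1}A_t^\top$. The matrix $Q'=\kappa^2(A_tA_t^\top+\kappa^2)^{-1}$ has the same spectrum as $Q$, and $Q'=Q'A_tR+Q'E$. Since $\|Q'A_t\|_{\rm op}\le\kappa$, we get $\|Q\|_2\le C\kappa$. Also $M=(I-Q)R+ME$ and $\|M\|_{\rm op}\le1/\kappa$. Hence
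$$\frac{d}{dt}\frac1{2n}\log\det(A_t^\top A_t+\kappa^2)=\operatorname{tr}(MA_t')=\operatorname{tr}(A_t'R)+O(\kappa).$$
By Lemma 2.1,
$$\operatorname{tr}(A_t'R)=-t\beta^2(\operatorname{tr}D)^2+2tb\operatorname{tr}D+o(1)=tb^2/\beta^2+o(1).$$
Integrate over $t$. $\square$

## 3 Compactness of approximate TAP solutions

For $y\in\mathbb R^n$ define
$$b(y)=\beta^2(1-\|\tanh y\|^2),\qquad\Gamma(y)=y-J\tanh y+b(y)\tanh y.$$
The TAP equation at field $h$ is $\Gamma(y)=h$. Its approximate solutions form the set
$$\mathcal S_\rho(h)=\{\tanh y:\ \|\Gamma(y)-h\|\le\rho\}.$$

**Lemma 3.1 (Scalar inequality).** *Let $U:\mathbb R\to\mathbb R$ be smooth with $0\le U'\le\gamma$. Let $\Delta\ge0$, $\lambda\in[0,1]$ and $\chi=(1-\lambda)\Delta+\gamma\Delta^2/2$. For $Z\sim N(0,1)$,*
$$\mathbb E\exp\Big\{\Delta\big(ZU(Z)-\lambda U'(Z)\big)-\tfrac{\Delta^2+\chi}2\big(U(Z)^2-1\big)\Big\}\le e^{\Delta^2/2+\chi}.$$

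*Proof.* Set $T(z)=(z-\Delta U+\chi U)/\sqrt{1+\chi}$. Cauchy–Schwarz gives $T^2\le(z-\Delta U)^2+\chi U^2$. Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$,
$$0<e^{-\Delta\lambda U'}\le1-\Delta U'+\chi U'=\sqrt{1+\chi}\;T'.$$
The expectation is therefore at most
$$e^{(\Delta^2+\chi)/2}\sqrt{1+\chi}\int\frac{e^{-T^2/2}}{\sqrt{2\pi}}\,T'\,dz.$$
The integral is at most one because $T$ is increasing, and $\sqrt{1+\chi}\le e^{\chi/2}$. $\square$

**Proposition 3.2 (Covering with linear radius).** *There is $C_0=C_0(\beta)$ with the following property. For every $\rho>0$ there is $K=K(\beta,\rho)$ such that, with probability tending to one, for every $h$ the convex hull of $\mathcal S_\rho(h)$ is covered by $K$ balls of radius $C_0\rho$.*

*Proof.* Constants $C$ depend only on $\beta$. We use a small $\kappa=\kappa(\beta)$, and constants with subscript $\rho$ may also depend on $\kappa$ and $\rho$. If $\rho>\kappa^4$, one ball of radius $\kappa^{-4}\rho$ suffices. So assume $\rho\le\kappa^4$ and put $\sigma=\rho/\kappa$.

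It is enough to find $K$ such that no $\mathcal S_\rho(h)$ contains $K$ points at mutual distances at least $20\sigma/\kappa$. Indeed, $K$ balls of radius $20\kappa^{-2}\rho$ then cover $\mathcal S_\rho(h)$, and the convex hull of their centres has a $\rho$-net of bounded size.

Suppose that $\tanh y_1,\dots,\tanh y_K$ are such points and that the event of Lemma 2.2 holds. We show that one of a fixed list of integrals must then be far larger than its expectation.

*Step 1: clipping the field.* We have $\|y_j-h\|\le5$. Clip the coordinates of $h$ to $[-L,L]$, keeping $y_j-h$ fixed. At most $100n/L^2$ coordinates have $|y_{j,i}-h_i|>L/2$. On the others, $\tanh y_{j,i}$ moves by at most $2e^{-L}$. For a large $L=L(\rho)$, each $\tanh y_j$ moves by at most $\rho/6$, and the residuals remain at most $2\rho$. We continue with these modified vectors.

*Step 2: thickening each solution.* Let $A_j$ be the matrix of Lemma 2.2 for $D_j=[1-\tanh^2y_j]$. Independently for each $j$, draw
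$$g_j\sim N\big(0,\sigma^2(A_j^\top A_j+\kappa^2)^{-1}\big).$$
By Markov's inequality, for large $n$ the event
$$\|A_jg_j\|\le3\sigma,\quad\|g_j\|\le\frac{3\sigma}\kappa,\quad\|g_j^2\|\le\frac{6\sigma^2}{\kappa^2},\quad|\langle D_j\tanh y_j,g_j\rangle|\le\frac{\sigma^2}{\kappa^2}$$
has probability at least $1/2$. Condition on it, and put $Y_j=y_j+g_j$ and $m_j=\tanh Y_j$. Taylor's formula gives $|b(Y_j)-b(y_j)|\le C\sigma^2/\kappa^2$ and
$$\|\Gamma(Y_j)-h-A_jg_j\|\le2\rho+C\sigma^2/\kappa^2\le C\kappa\sigma.$$

Let $\varphi_\sigma$ be the density of $N(0,\sigma^2I_n)$. The density $p_j$ of $Y_j$ is at most $2\det(A_j^\top A_j+\kappa^2)^{1/2}\varphi_\sigma(A_jg_j)$. By Lemma 2.2,
$$p_j(Y)\le\exp\Big\{\frac{nb(Y)^2}{2\beta^2}+C\kappa n\Big\}\varphi_\sigma(\Gamma(Y)-h).\tag{2}$$
Moreover $\|Y_j-h\|\le6$, and $\|m_j-m_l\|\ge12\sigma/\kappa$ for $j\ne l$.

*Step 3: a common centre.* Fix a large $k=k(\beta,\rho)$ and let $\zeta=k^{-2}$. Colour each pair $j<l$ by the five numbers
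$$\langle m_j,m_l\rangle,\quad\langle Jm_j,m_l\rangle,\quad\langle Y_j-h,m_l\rangle,\quad\|m_j\|^2,\quad\langle Y_j-h,m_j\rangle,$$
rounded to multiples of $\zeta$. If $K$ is large in terms of $k$, Ramsey's theorem gives a monochromatic set of size $k+k^2+1$. Relabel its first $k$ elements as $1,\dots,k$, and let $\bar m$ be the average of the $m_l$ over the next $k^2$. Put $b=b(Y_1)$ and $\bar y=h+J\bar m-b\bar m$, and define
$$u_j=\tanh Y_j-\bar m,\qquad v_j=Y_j-\bar y+bu_j.$$
The colouring gives $\langle\bar m,u_l\rangle=O(\zeta)$ and $\langle J\bar m,u_l\rangle=O(\zeta)$. It also gives numbers $r,a$ such that, for $1\le j\le l\le k$,
$$\begin{gathered}\|Y_j-\bar y\|\le11,\qquad b(Y_j)=b+O(\zeta),\\ \langle u_j,u_l\rangle=r\mathbf 1_{j=l}+O(\zeta),\qquad\langle Y_j-\bar y,u_l\rangle=a\mathbf 1_{j=l}+O(\zeta).\end{gathered}\tag{3}$$
By the definition of $\bar y$,
$$\|\Gamma(Y_j)-h-(v_j-Ju_j)\|=O(\zeta).\tag{4}$$

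Round $\omega=(\bar m,\bar y,b,r,a)$ to a deterministic $\zeta$-net $\Omega$, and redefine $u_j,v_j$ with the rounded values. Then (3) and (4) persist with absolute implied constants. Since $\|\bar y\|\le L+4$, we can take $|\Omega|\le e^{C_\rho n\log k}$. We can also require $0\le b\le\beta^2$ and, by the separation of the $m_j$, $r\ge\sigma^2/\kappa^2$.

Let $\mathcal D_\omega\subset\mathbb R^{kn}$ be the deterministic set defined by (3), and put
$$X_\omega=e^{knb^2/(2\beta^2)}\int_{\mathcal D_\omega}\prod_{j=1}^k\varphi_\sigma(v_j-Ju_j)\,dY_1\cdots dY_k.$$
For some $k$ indices and some $\omega$, both (3) and (4) hold with probability at least $K^{-k}/|\Omega|$ over the $g_j$. Integrating (2) over that event gives, for large $n$,
$$\max_{\omega\in\Omega}X_\omega\ge\exp\{-C\kappa kn-C_\rho n\log k\}.\tag{5}$$
The field no longer appears in this event.

*Step 4: the first moment.* Fix $\omega$ with $\mathcal D_\omega\ne\emptyset$. Set
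$$s^2=\beta^2r+\sigma^2,\quad\gamma=\frac s{\sqrt r},\quad\lambda=\frac{\beta^2}{\gamma^2},\quad\theta=\frac b\gamma,\quad\xi=\frac a{s\sqrt r},\quad\Delta=\frac{\xi-\theta}2.$$
Thus $\beta^2\le\gamma^2\le\beta^2+\kappa^2$. We take $\kappa$ small enough that $\gamma\le(1+\beta)/2$ and $1-\lambda\le(1-\beta)^2/16$.

Change variables to $z_j=(Y_j-\bar y)/s$ and put $U_j=u_j/\sqrt r$. Each coordinate $U_{j,i}$ is a function of $z_{j,i}$ with derivative in $[0,\gamma]$, and this function does not depend on $j$.

The $W$-expectation of the integrand, including the Jacobian, is the density of a centred Gaussian vector at the point $w_j=v_j/s=z_j+\theta U_j$. By the GOE covariance formula, its covariance $\Sigma$ satisfies
$$\frac{t^\top\Sigma t}n=(1-\lambda)\sum_j\|t_j\|^2+\lambda\sum_{j,l}\langle t_j,t_l\rangle\langle U_j,U_l\rangle+\lambda\sum_{j,l}\langle t_j,U_l\rangle\langle t_l,U_j\rangle.$$
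The first two terms define a matrix with eigenvalues $1+O_\rho(1/k)$. The third has rank at most $k^2$, and $\Sigma\succeq(\sigma^2/s^2)I$. Hence $\det\Sigma\ge e^{-C_\rho n}$ for large $n$.

Now use $w^\top\Sigma^{-1}w\ge2t^\top w-t^\top\Sigma t$ with $t_j=w_j-\frac12(\xi+\theta)U_j$. By (3), each term with $j\ne l$ contains a factor $O_\rho(\zeta)$. Therefore
$$\frac{w^\top\Sigma^{-1}w}{n}\ge\sum_j\Big(\|w_j\|^2-\frac{(\xi+\theta)^2}2\Big)-C_\rho\ge\sum_j\big(\|z_j\|^2+\theta^2-2\Delta^2\big)-C_\rho'.$$
Since $b^2/\beta^2-\theta^2\le\kappa^2$, we obtain
$$\mathbb EX_\omega\le e^{kn(\Delta^2+\kappa^2)+C_\rho n}\,\mathbb P_z(\mathcal D_\omega),\tag{6}$$
where $(z_1,\dots,z_k)$ is standard Gaussian under $\mathbb P_z$.

Orthogonality keeps $\Delta$ away from zero. The bound on the derivatives gives
$$\langle z_j-z_l,U_j-U_l\rangle\ge\|U_j-U_l\|^2/\gamma.$$
Average over $j,l$ at a point of $\mathcal D_\omega$, and use $\|k^{-1}\sum_jU_j\|=O_\rho(k^{-1/2})$. This gives $\xi\ge1/\gamma-O_\rho(k^{-1/2})$. As $\theta\le\beta^2/\gamma$, we have $\Delta\ge(1-\beta)/2$ for large $k$.

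On $\mathcal D_\omega$, the average of $\lambda U_{j,i}'$ over $i$ equals $b(Y_j)/\gamma$. Hence
$$\frac1n\sum_i\big(z_{j,i}U_{j,i}-\lambda U_{j,i}'\big)=2\Delta+O_\rho(\zeta),\qquad\|U_j\|^2=1+O_\rho(\zeta).$$
Markov's inequality and Lemma 3.1, applied to all $kn$ coordinates, give
$$\mathbb P_z(\mathcal D_\omega)\le e^{kn(\chi-3\Delta^2/2)+C_\rho n}.$$
Finally,
$$\chi-\frac{\Delta^2}2=(1-\lambda)\Delta-\frac{1-\gamma}2\Delta^2\le-\frac{(1-\beta)^3}{32}.$$
By (6) and a union bound, the probability of (5) is at most
$$\exp\Big\{-\Big(\frac{(1-\beta)^3}{32}-C\kappa\Big)kn+C_\rho n\log k\Big\}.$$
This tends to zero when $\kappa$ is small in terms of $\beta$ and $k$ is then large in terms of $\beta,\rho$. $\square$

## 4 The mean of a nearly stationary law

For a function $G$ on the cube, let $\partial_jG=(G|_{x_j=1}-G|_{x_j=-1})/2$. For vector-valued $G$ put
$$(\nabla G)_{ij}=\partial_jG_i,\qquad\|G\|_*=\max_x\big(\|G\|+\|\nabla G\|_2\big).$$
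If $x^j$ is $x$ with spin $j$ flipped, the product rule is
$$\partial_j(FG)=F(x^j)\,\partial_jG+G\,\partial_jF=F\partial_jG+G\partial_jF-2x_j\,\partial_jF\,\partial_jG.\tag{7}$$

Following [6], start the TAP recursion at the configuration itself. Set $m^0=x$, $m^{-1}=0$ and
$$b_k=\beta^2(1-\|m^k\|^2),\qquad y^{k+1}=h+Jm^k-b_km^{k-1},\qquad m^{k+1}=\tanh y^{k+1}.$$
Note that $b_0=0$. For $k\ge1$ put $d_k=m^{k-1}-m^k$ and $D_k=[1-(m^k)^2]$. Define
$$D_0=N_0=I,\qquad N_1=J,\qquad N_{k+1}=JD_kN_k-b_kD_{k-1}N_{k-1}.$$
The Onsager term cancels the level-lowering part of $J$, so for $k\ge1$
$$\widehat N_k=\beta^k\,\mathbf 1\otimes D_{k-1}\otimes\cdots\otimes D_1\otimes\mathbf 1.\tag{8}$$
This vector lies in level $k$. In particular, $N_k$ is flat.

In this section the depth is fixed. Estimates hold on the event of Lemma 2.1 and are uniform in $x,h,\nu$. We write $o_2(1)$ for a matrix with $\|\cdot\|_2=o(1)$.

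**Lemma 4.1 (Jacobians).** *For $k\ge1$, the matrices $\nabla y^k$ and $\nabla m^k$ have bounded operator norm, and*
$$\nabla y^k=N_k+o_2(1),\qquad\nabla m^k=D_kN_k+o_2(1),\qquad|\nabla b_k|=O(n^{-1/2}).$$
*Let $f(w,z,\sigma)$ have bounded derivatives up to order two on $\mathbb R^2\times[-1,1]$, and let $F=f(y^k,y^{k+1},b_k-b_{k-1})$. Then $\nabla F$ is flat, has bounded operator norm, and equals $[f_w]N_k+[f_z]N_{k+1}+o_2(1)$.*

*Proof.* We argue by induction from $\nabla y^1=J$. The claims for $\nabla y^k$ imply that it is flat. By Taylor's formula, $\nabla m^k-D_k\nabla y^k$ has entries $O((\partial_jy_i^k)^2)$. This error has bounded absolute row and column sums, hence bounded operator norm. By flatness it is $o_2(1)$.

The identity $\partial_j\|m\|^2=2\langle m,\partial_jm\rangle-2x_j\|\partial_jm\|^2$ then bounds $\nabla b_k$. By (7), $\nabla(b_km^{k-1})-b_k\nabla m^{k-1}$ is the sum of a bounded rank-one matrix and a matrix of vanishing operator norm. This proves the claims for $\nabla y^{k+1}$.

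The same Taylor argument applies to $F$. Its third argument contributes a bounded rank-one matrix, which is $o_2(1)$. $\square$

**Lemma 4.2 (Iterated integration by parts).** *For each $k\ge1$ there is a polynomial $S_k$ of degree at most $k-1$, with bounded coefficients depending on $x$ and $h$, such that for all $\nu$ and $G$*
$$\big|\mathbb E_\nu\langle d_k,G\rangle-\mathbb E_\nu\operatorname{tr}(S_k^\top\nabla G)\big|\le\big(C_k\sqrt{I_h(\nu)}+o(1)\big)\|G\|_*.\tag{9}$$

*Proof.* Assume $\|G\|_*\le1$, and write $\approx$ for equality up to $O(\sqrt{I_h(\nu)})+o(1)$.

*The case $k=1$.* Let $\sin^2\alpha_i$ and $\sin^2\alpha_i'$, with angles in $[0,\pi/2]$, be the probabilities of $x_i=1$ given $x_{-i}$ under $\nu$ and $\mu_h$. From (1),
$$I_h(\nu)=\frac1n\sum_i\mathbb E_\nu\sin^2(\alpha_i-\alpha_i')\ge\frac1n\sum_i\mathbb E_\nu(\sin^2\alpha_i-\sin^2\alpha_i')^2.\tag{10}$$
Let $t_i$ be the conditional mean of $x_i$ under $\mu_h$, so that $|t_i-m_i^1|\le|J_{ii}|$. We have
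$$(x_i-t_i)G_i=(1-t_i^2)\partial_iG_i+(x_i-t_i)\big(G_i-(x_i+t_i)\partial_iG_i\big).$$
The last factor does not depend on $x_i$. Condition on $x_{-i}$, then use Cauchy–Schwarz and (10). This gives (9) with $S_1=D_1$.

*Scalar multipliers.* Let $s(x)$ be a scalar with $|s|+|\nabla s|=O(1)$. By (7), $\nabla(sG)-s\nabla G$ has trace norm $O(\sqrt n)$. Thus $\|sG\|_*=O(1)$, and (9) implies
$$\mathbb E_\nu\,s\langle d_k,G\rangle\approx\mathbb E_\nu\,s\operatorname{tr}(S_k^\top\nabla G).\tag{11}$$

*The induction step.* The function
$$f(w,z,\sigma)=\frac1{\cosh w\cosh z}\int_0^1\cosh(t(w-z))\,e^{\sigma(1-t^2)/2}\,dt$$
and each of its derivatives are bounded on $\mathbb R^2\times[-1,1]$. It satisfies
$$\tanh w-\tanh z=(w-z-\sigma\tanh w)f-\sigma f_w.$$
Indeed, the right side times $\cosh w\cosh z$ is the integral of $\partial_t[\sinh(t(w-z))e^{\sigma(1-t^2)/2}]$.

Take $(w,z,\sigma)=(y^k,y^{k+1},b_k-b_{k-1})$, and let $F$ be the resulting vector of values of $f$. The recursion gives
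$$y^k-y^{k+1}-\sigma m^k=(J+\sigma)d_k-b_{k-1}d_{k-1},$$
where terms multiplied by $b_0$ are omitted. With $s=\langle f_w,G\rangle$, it follows that
$$\langle d_{k+1},G\rangle=\langle d_k,(J+\sigma)(FG)\rangle-b_{k-1}\langle d_{k-1},FG\rangle-\sigma s.$$
The rows of $\nabla F$ have bounded Euclidean norm, so (7) gives $\|FG\|_*=O(1)$. Likewise $\|f_wG\|_*=O(1)$, and hence $|s|+|\nabla s|=O(1)$. Put $\Xi=(J+\sigma)S_k-b_{k-1}S_{k-1}$. The induction hypothesis and (11) give
$$\mathbb E_\nu\langle d_{k+1},G\rangle\approx\mathbb E_\nu\operatorname{tr}(\Xi^\top\nabla(FG))-\mathbb E_\nu\sigma s.$$

Expand $\nabla(FG)$ by (7). By Hölder's inequality and the flatness of $\nabla F$, the cross term contributes at most
$$2\|\nabla G\|_2\Big(\frac1n\sum_{i,j}\Xi_{ij}^4\Big)^{1/4}\Big(\frac1n\sum_{i,j}(\partial_jF_i)^4\Big)^{1/4}=o(1).$$
So (9) holds with $S_{k+1}=[F]\Xi$, provided that
$$\mathbb E_\nu\big\langle G,\operatorname{diag}(\nabla F\,\Xi^\top)\big\rangle\approx\mathbb E_\nu\sigma s.\tag{12}$$

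The vector $\widehat\Xi$ vanishes above level $k$. Its level-$k$ component is $\beta\mathbf 1$ tensored with the level-$(k-1)$ component of $\widehat S_k$. By (8) and Lemmas 2.1 and 4.1, uniformly in $a\in[-1,1]^n$,
$$\operatorname{tr}(\Xi^\top[a]N_{k+1})=o(1),\qquad\operatorname{tr}(\Xi^\top[a]N_k)=\langle\mathbf 1,a\rangle\,c+o(1),$$
where $c=\beta^2\operatorname{tr}(S_k^\top\nabla m^{k-1})$. These formulas identify the diagonals of $N_{k+1}\Xi^\top$ and $N_k\Xi^\top$ as $0$ and $c\mathbf 1$, up to $o(1)$ in normalized $\ell^1$. The entries are bounded, so the same holds in $\|\cdot\|$. By Lemma 4.1, the left side of (12) is $\mathbb E_\nu sc+o(1)$.

On the other hand, $\sigma=\beta^2\langle d_k,m^{k-1}+m^k\rangle$. By (11),
$$\mathbb E_\nu\sigma s\approx\mathbb E_\nu sc+\beta^2\,\mathbb E_\nu\,s\operatorname{tr}(S_k^\top\nabla m^k).$$
Finally,
$$\operatorname{tr}(S_k^\top\nabla m^k)=o(1),\tag{13}$$
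because $\widehat S_k$ has no level-$k$ component. This proves (12). $\square$

**Proposition 4.3 (Means lie near the TAP hull).** *For every $\rho>0$ there is $\eta>0$ such that, with probability tending to one, for all $h$ and $\nu$,*
$$I_h(\nu)\le\eta\quad\Longrightarrow\quad\operatorname{dist}\big(\mathbb E_\nu x,\operatorname{conv}\mathcal S_\rho(h)\big)\le\rho.$$

*Proof.* Taking $G$ constant in (9) gives $\|\mathbb E_\nu d_k\|\approx0$. Taking $G=m^k$ and using (13) gives $\mathbb E_\nu\langle d_k,m^k\rangle\approx0$, so
$$\mathbb E_\nu\|d_k\|^2\approx\mathbb E_\nu\|m^{k-1}\|^2-\mathbb E_\nu\|m^k\|^2.$$
Fix a large integer $M$. For small $\eta$ and large $n$, we get $\sum_{k\le2M}\mathbb E_\nu\|d_k\|^2\le2$, and $\|\mathbb E_\nu(x-m^k)\|\le\rho/2$ for all $k\le2M$.

Some $k<2M$ therefore has $\mathbb E_\nu(\|d_k\|^2+\|d_{k+1}\|^2)\le2/M$. The residual
$$\Gamma(y^{k+1})-h=Jd_{k+1}+b_{k+1}m^{k+1}-b_km^{k-1}$$
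has norm at most $C(\|d_k\|+\|d_{k+1}\|)$, with $C$ absolute. Thus $m^{k+1}\in\mathcal S_\rho(h)$ outside an event of $\nu$-probability $O(1/(M\rho^2))$. Choose $M$ so that this probability is at most $\min(\rho/4,1/2)$. $\square$

## 5 Localization with a common noise

Call two laws *$\varepsilon$-separated* if their supports are at Hamming distance at least $\varepsilon n$. The next proof is modelled on the classical use of measures of noncompactness for differential equations in Banach spaces.

**Proposition 5.1 (Packing bound).** *For every $\varepsilon\in(0,1)$ there are $K<\infty$ and $\eta>0$ such that the following holds with probability tending to one. For no $h$ are there $K$ pairwise $\varepsilon$-separated laws with $I_h\le\eta$.*

*Proof.* Let $\nu_1,\dots,\nu_K$ be such laws, and put $\nu^y(x)\propto e^{y^\top x}\nu(x)$. Using one standard Brownian motion $B$ in $\mathbb R^n$, solve
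$$dY^j_t=a_j(Y_t^j)\,dt+dB_t,\qquad Y_0^j=0,\qquad a_j(y)=\mathbb E_{\nu_j^y}x.$$
The drifts are Lipschitz, so these equations have unique strong solutions. By the observation form of Eldan's stochastic localization [11], $Y^j_t$ has the law of $tX+\sqrt t\,g$, where $X\sim\nu_j$ and $g$ is an independent standard Gaussian vector.

We first recall, as in [12], that
$$\mathbb E\,I_{h+Y_t^j}\big(\nu_j^{Y^j_t}\big)\le I_h(\nu_j).\tag{14}$$
To see this, let $f^2=\nu_j/\mu_h$, let $p_x$ be the density of $N(tx,tI)$, and let $H(u,v)=uv/(u+v)$. The left side is
$$\frac1n\sum_{x\sim x'}(f(x)-f(x'))^2\int H\big(\mu_h(x)p_x(y),\mu_h(x')p_{x'}(y)\big)\,dy,$$
and $H$ is concave and homogeneous of degree one.

Set $T=16/\varepsilon$ and $\rho=e^{-C_0T}/3$. Choose a step $\tau=T/M$, with $M$ an integer, such that $\tau+2\sqrt\tau\le\rho$. Define
$$e_j(t)=\operatorname{dist}\big(a_j(Y_t^j),\operatorname{conv}\mathcal S_\rho(h+Y_t^j)\big).$$
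The set is nonempty, by Proposition 4.3 for the Gibbs law, so $e_j\le2$. Let $\eta'$ be the threshold in that proposition for the radius $\rho/(8T)$, and take $\eta=\eta'\rho/(16T)$. Then (14) gives $\mathbb Ee_j(t)\le\rho/(4T)$.

Call $j$ *good* if

- $\int_0^Te_j(t)\,dt\le\rho$;
- $Y_T^j/T$ is within distance $2/\sqrt T$ of the support of $\nu_j$;
- $\|B_t-B_{l\tau}\|\le2\sqrt\tau$ whenever $0\le l<M$ and $l\tau\le t\le(l+1)\tau$.

The first condition has probability at least $3/4$, and the others have probability $1-o(1)$. Fix a Brownian path for which at least $K/2$ indices are good. The supports are $2\sqrt\varepsilon$ apart in $\|\cdot\|$, so distinct good indices satisfy
$$\|Y_T^j-Y_T^{j'}\|\ge T\sqrt\varepsilon\ge16.\tag{15}$$

We now cover these endpoints. Put $\rho_l=3\rho(1+C_0\tau)^l$, which is at most one for $l\le M$. Let $K_1$ bound the covering numbers in Proposition 3.2 at the radii $\rho_0,\dots,\rho_{M-1}$.

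Start from $\mathcal N_0=\{0\}$. For each $c\in\mathcal N_l$, cover $\operatorname{conv}\mathcal S_{\rho_l}(h+B_{l\tau}+c)$ by $K_1$ balls of radius $C_0\rho_l$. For each centre $c'$ of this cover, put $c+\tau c'$ into $\mathcal N_{l+1}$.

We claim that for every good $j$ and every $l\le M$, some $c\in\mathcal N_l$ satisfies
$$\|Y_{l\tau}^j-B_{l\tau}-c\|\le\rho_l-3\rho+\int_0^{l\tau}e_j(t)\,dt.\tag{16}$$
This is clear for $l=0$. If it holds at step $l$, then $\|Y_t^j-B_{l\tau}-c\|\le\rho_l-\rho$ throughout the next time interval. Consequently,
$$\mathcal S_\rho(h+Y_t^j)\subseteq\mathcal S_{\rho_l}(h+B_{l\tau}+c).$$
By convexity, the average drift on that interval is within $C_0\rho_l+\tau^{-1}\int_{l\tau}^{(l+1)\tau}e_j$ of one of the centres $c'$. This proves (16) at step $l+1$.

The good endpoints thus lie in at most $K_1^M$ balls of radius one. By (15), $K\le2K_1^M$, and this bound depends only on $\beta$ and $\varepsilon$. $\square$

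## 6 From separated laws to slow modes and phases

*Proof of Theorem 1.1.* First let $\beta<1$. Let $h_2$ be the binary entropy, and choose $\varepsilon\in(0,1/2)$ with $3\varepsilon+h_2(\varepsilon)\le\delta/6$. Take $K$ from Proposition 5.1, and suppose that $\lambda_K(h)<e^{-\delta n}$.

We use the higher-order Cheeger inequality [13, Theorem 1.1]. If $P$ is a finite reversible kernel and $\lambda$ is the $K$th smallest eigenvalue of $I-P$, there are $K$ disjoint nonempty sets, each with stationary outflow at most $O(K^2)\sqrt\lambda$ times its mass. Applied to the random-scan chain, this gives disjoint sets $A_1,\dots,A_K$ with
$$\mathcal E_h(\mathbf 1_{A_j})\le e^{-\delta n/3}\mu_h(A_j)$$
for large $n$.

Call $x\in A_j$ *exposed* if some $x'\notin A_j$ within Hamming distance $\varepsilon n$ has $\mu_h(x')\ge\mu_h(x)$. On the subcube spanned by $x$ and $x'$, the function $\log\mu_h$ is an affine function plus a quadratic term of absolute value at most $3\varepsilon n/2$. Walk from $x$ to $x'$, making first the flips that increase the affine part. The affine part never drops below the smaller of its endpoint values. Hence every point on this path has mass at least $e^{-3\varepsilon n}\mu_h(x)$, however large $h$ is.

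The path leaves $A_j$ through an edge whose weight in (1) is at least $e^{-3\varepsilon n}\mu_h(x)/2$. Each edge is used by at most $e^{nh_2(\varepsilon)}$ points $x$. The exposed part of $A_j$ therefore has mass at most $2e^{-\delta n/6}\mu_h(A_j)$.

Remove the exposed points to obtain $A_j'$. These sets are pairwise $\varepsilon$-separated: of two nearby points in different sets, the lighter one is exposed. Moreover,
$$I_h\big(\mu_h(\cdot\mid A_j')\big)\le\frac{\mathcal E_h(\mathbf 1_{A_j})+n\mu_h(A_j\setminus A_j')}{n\mu_h(A_j')}=o(1).$$
This contradicts Proposition 5.1.

For $\beta=1$, compare with $\beta=1-u$. Gibbs weights and edge weights change by factors of at most $e^{3un}$, uniformly in $h$. By the min–max principle, $\lambda_K$ changes by a factor of at most $e^{6un}$. Take $u=\min(\delta/12,1/2)$ and use the first case with $\delta/2$. $\square$

*Proof of Theorem 1.2.* We prove the statement with $\varepsilon$ replaced by a constant multiple. Take $K$ and $\eta_*\le\varepsilon$ from Proposition 5.1, and set $\eta_k=\eta_*(\varepsilon/8)^{K-k}$. Let $k\le K$ be maximal such that there are pairwise $\varepsilon$-separated laws $\pi_1,\dots,\pi_k$ with $I_h(\pi_j)\le\eta_k$. Then $1\le k<K$. Put $\eta=\eta_1$.

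We need a cutoff operation. Suppose that $I_h(\nu)\le\eta_k$, that $\phi$ is $1$-Lipschitz, and that $\nu(\phi\le a)\ge\varepsilon/2$. Let $\psi$ equal one on $\{\phi\le a\}$ and zero on $\{\phi\ge a+\varepsilon\}$, and be linear in $\phi$ between them. The law $\nu'\propto\psi^2\nu$ is supported in $\operatorname{supp}\nu\cap\{\phi\le a+\varepsilon\}$. Each edge weight in (1) is at most the mass of either endpoint, so for large $n$
$$I_h(\nu')\le\frac{2I_h(\nu)+2(\varepsilon n)^{-2}}{\varepsilon/2}\le\eta_{k+1}.$$
The same construction applies to upper tails.

(a) Let $I_h(\nu)\le\eta$, let $\phi$ be $1$-Lipschitz, and put $a=\max_j\pi_j(\phi)$. Suppose that $\nu(\phi)>a+5\varepsilon$. Since $\phi$ has oscillation at most one,
$$\nu(\phi\ge a+4\varepsilon)\ge\varepsilon,\qquad\pi_j(\phi\le a+\varepsilon)\ge\varepsilon/2.$$
Cut $\nu$ down to $\{\phi\ge a+3\varepsilon\}$ and each $\pi_j$ down to $\{\phi\le a+2\varepsilon\}$. This produces $k+1$ separated laws, contradicting maximality. Thus $\nu(\phi)\le\max_j\pi_j(\phi)+5\varepsilon$ for every $\phi$. Kantorovich duality and the minimax theorem give $\mathcal W(\nu,\Pi_h)\le5\varepsilon$.

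(b) Let $a$ be the least number with $\pi_j(\phi\le a)\ge\varepsilon$. If $\pi_j(\phi\ge a+3\varepsilon)\ge\varepsilon$, two cutoffs split $\pi_j$ and again contradict maximality. Hence $\operatorname{Var}_{\pi_j}\phi\le9\varepsilon^2+2\varepsilon$.

(c) With $f_t=\nu_t/\mu_h$, the relative entropy decreases at rate $\mathcal E_h(f_t,\log f_t)\ge4nI_h(\nu_t)$. Initially it is at most $n(\log2+3+2\|h\|)$. Therefore $\int_0^\infty I_h(\nu_t)\,dt\le1+\|h\|$, and (a) applies whenever $I_h(\nu_t)\le\eta$. $\square$

## 7 Failure at low temperature

The argument adapts the disorder-chaos obstruction of [14]. It uses two known facts about the zero-field model.

- For $\beta>1$, two independent Gibbs samples satisfy $\mathbb E\langle x,x'\rangle^2\to c>0$. The limit is the second moment of the Parisi measure [15], and that measure is not $\delta_0$ [16].
- If the samples come from two GOE matrices with a fixed correlation in $(0,1)$, then $\mathbb E\langle x,x'\rangle^2\to0$ [17].

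*Proof of Proposition 1.3.* Let $\nu_1,\dots,\nu_N$ be the zero-field Gibbs laws of $\sqrt{1-s}\,W+\sqrt s\,G_j$, with independent GOE matrices $G_j$. The angles in (10) have the form $\arctan e^{\ell}$, where $\ell$ is the local field. Hence $I_0(\nu_j)\le C\beta^2s$ with probability tending to one. Fix $s\in(0,1)$ so that this is at most $\eta$.

Put $M(\nu)=\mathbb E_\nu xx^\top/n$. The Frobenius inner product of $M(\nu)$ and $M(\nu')$ is the mean squared overlap between the two laws. Also $\|M(\nu)\|_F\le1$ and
$$\|M(\nu)-M(\nu')\|_F\le4\sqrt{\mathcal W(\nu,\nu')}.$$
By the two facts, with probability at least $c/2-o(1)$, at least $cN/4$ of the matrices $M(\nu_j)$ have squared norm at least $c/4$ and mutual inner products $o(1)$.

Suppose that (a) holds with $\varepsilon=c/1024$. Then the unit ball of a $K$-dimensional Euclidean space contains $cN/4$ points at mutual distances at least $\sqrt c/4$. This forces $cN/4\le(1+8/\sqrt c)^K$, which is false for a large fixed $N$. $\square$

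## 8 Interpretation for field-uniform mixing

The obstruction in [1] shows that a spectral gap cannot be uniform in the field throughout $\beta<1$. Theorem 1.1 shows that, at each exponential scale, the failure is confined to a subspace of bounded dimension. Theorem 1.2 and Proposition 1.3 identify $\beta=1$ as the exact threshold for a statement that is uniform over all fields. The relevant comparison is
$$\text{cost of }k\text{ orthogonal solutions: }c(1-\beta)^3kn,\qquad\text{freedom in the centre and field: }C_\rho\,n\log k.$$

Our constants depend on the depth $\delta$ or the accuracy $\varepsilon$, and Ramsey's theorem makes them very large. We do not prove a polynomial lower bound on $\lambda_K$, give an algorithm for finding the phases, or decide Theorem 1.2 at $\beta=1$.

## References

[1] GPT-5.6 Sol, *A rigorous disorder-adaptive external-field obstruction for uniform rapid mixing in the SK model*, preprint.

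[2] R. Eldan, F. Koehler, O. Zeitouni, *A spectral condition for spectral gap: fast mixing in high-temperature Ising models*, Probab. Theory Related Fields 182 (2022).

[3] N. Anari, F. Koehler, T.-D. Vuong, *Trickle-down in localization schemes and applications*, STOC 2024.

[4] S. Wang, *Optimal mixing of Glauber dynamics for the Sherrington–Kirkpatrick model at $\beta<1/2$*, arXiv:2608.22159.

[5] M. Boban, A. Li, S. Oveis Gharan, *Rank-1-perturbed trickledown theorems*, arXiv:2609.13138.

[6] OpenAI, *A spectral gap throughout the high-temperature Sherrington–Kirkpatrick phase*, preprint (2026), github.com/openai/math.

[7] F. Koehler, H. Lee, T.-D. Vuong, *Efficiently learning and sampling multimodal distributions with data-based initialization*, arXiv:2411.09117.

[8] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, D. X. Wu, *Locally stationary distributions: a framework for analyzing slow-mixing Markov chains*, FOCS 2024.

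[9] A. J. Bray, M. A. Moore, *Metastable states in spin glasses*, J. Phys. C 13 (1980).

[10] W.-K. Chen, D. Panchenko, E. Subag, *The generalized TAP free energy*, arXiv:1812.05066.

[11] A. El Alaoui, A. Montanari, *An information-theoretic view of stochastic localization*, IEEE Trans. Inform. Theory 68 (2022).

[12] Y. Chen, R. Eldan, *Localization schemes: a framework for proving mixing bounds for Markov chains*, FOCS 2022.

[13] J. R. Lee, S. Oveis Gharan, L. Trevisan, *Multi-way spectral partitioning and higher-order Cheeger inequalities*, arXiv:1111.1055.

[14] A. El Alaoui, A. Montanari, M. Sellke, *Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization*, arXiv:2203.05093.

[15] D. Panchenko, *On differentiability of the Parisi formula*, Electron. Commun. Probab. 13 (2008).

[16] F. L. Toninelli, *About the Almeida–Thouless transition line in the Sherrington–Kirkpatrick mean-field spin glass model*, Europhys. Lett. 60 (2002).

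[17] S. Chatterjee, *Disorder chaos and multiple valleys in spin glasses*, arXiv:0907.3381.
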